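\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\An}{A_{\mathrm{n}}}
\newcommand{\Bn}{B_{\mathrm{n}}}
\newcommand{\Bi}{B_{\mathrm{i}}}
\newcommand{\uf}{u_{\mathrm{f}}}
\newcommand{\ufl}{u_{\mathrm{fl}}}
\newcommand{\td}{\tilde{d}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\lmin}{\underline{\lambda}}
\newcommand{\lmax}{\overline{\lambda}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Simplifying the Stability Proof in Symbiotic Control:\\
A Closed-Loop Matrix Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Symbiotic control rejects uncertainty with a fixed-gain law and an adaptive law acting together. Yildirim, Yucelen, and Hrynuk added a low-pass filter to the fixed-gain law and proved an explicit exponential bound for linear plants under a matched disturbance of bounded size and rate. Their bound assumes positive leakage parameters and a condition on the gains. We give a shorter proof of it, with the same hypotheses and constants, by taking the symmetric part of one closed-loop matrix and completing one square. A brief eigenvector argument then shows that the loop is exponentially stable for all positive gains and all nonnegative leakage parameters. Hence, if explicit constants are not required, neither the gain condition nor leakage is needed for boundedness. Two examples that can be checked by hand illustrate the results.
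\end{abstract}

\section{Introduction}

A controller can counter uncertainty either with gains chosen in advance or with parameters adjusted online. The first option gives transients that are easy to anticipate, but its design usually calls for a bound on the uncertainty. The second can do without such a bound, at the price of less predictable transients.

Symbiotic control, introduced by Yucelen, Sarsilmaz, and Yildirim \cite{ysy}, couples the two. It grew out of the command governor of \cite{yj}, the artificial basis functions of \cite{gy}, and the uncertainty minimization method of \cite{gym}. Since a large fixed gain can erode stability margins, Yildirim, Yucelen, and Hrynuk \cite{yyh} placed a low-pass filter in the fixed-gain law and studied the resulting loop for linear plants with matched disturbances. Their main result, \cite[Theorem 1]{yyh}, bounds a quadratic function of the errors by a decaying exponential plus an explicit constant. Their second result, \cite[Theorem 2]{yyh}, gives convergence for constant disturbances and zero leakage. Each assumes that a certain matrix built from the gains is positive-definite.

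The only earlier proofs of these results that we know are those in \cite{yyh}. The first expands the derivative of the quadratic function term by term, applies Young's inequality twice, and regroups the terms in several stages, using a cited matrix lemma for one of the constants. The second repeats the expansion and invokes the LaSalle--Yoshizawa theorem.

This paper obtains both results from a single block matrix. Its symmetric part gives the main theorem of \cite{yyh}, with unchanged hypotheses and constants, in three displayed steps (Theorem 1). Its eigenvectors give boundedness for all positive gains and nonnegative leakage parameters, together with exponential convergence when the disturbance is constant and the adaptive leakage is zero (Theorem 2). The proof of Theorem 1 streamlines the energy method of \cite{yyh}, whose quadratic function and constants are part of the statement. The proof of Theorem 2 takes a different route and uses none of those constants. We do not treat stability margins or the nonlinear setting of \cite{ysy}.

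The tools are classical. Splitting a weighted system matrix into skew-symmetric and symmetric parts, and testing it on an eigenvector, is standard for dissipative Hamiltonian systems \cite{mmw}. Completing a square against a leakage term is the usual analysis of the $\sigma$-modification \cite{ik,is}. The quadrant argument in Theorem 2 is positive-real reasoning from network theory \cite{av}. All steps are proved below, and no result of \cite{yyh} is used.

\section{Mathematical Preliminaries}

Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $(\cdot)^*$ is the conjugate transpose. For symmetric matrices, $\lmin(\cdot)$ and $\lmax(\cdot)$ are the extreme eigenvalues, $X\succ0$ means that $X$ is positive-definite, and $X\succeq Y$ means that $X-Y$ is positive-semidefinite. Time arguments are mostly omitted.

The setting is that of \cite{yyh}. The plant and the reference model are
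\begin{equation}
\dot x=Ax+B(u+d),\qquad \dot x_{\mathrm n}=\An x_{\mathrm n}+\Bn r. \label{plant}
\end{equation}
Here $x\in\IR^n$, the matrix $B\in\IR^{n\times m}$ has full column rank, $\An\triangleq A-BK_1$ is Hurwitz, $\Bn\triangleq BK_2$, and $r$ is bounded and continuous. The unknown disturbance satisfies $\|d(t)\|\le\bar d$ and $\|\dot d(t)\|\le\bar{\dot d}$. Given $R\succ0$, let $P\succ0$ solve
\begin{equation}
\An\T P+P\An=-R. \label{lyap}
\end{equation}
Set $e\triangleq x-x_{\mathrm n}$ and $\Bi\triangleq(B\T B)^{-1}B\T$. The controller is
\begin{align}
u&=-K_1x+K_2r+\uf-\hat d, \label{u}\\
\uf(t)&=u_{\mathrm f0}-\alpha\Bi\bigl(x(t)-x(0)\bigr)
+\alpha\int_0^t\bigl(\Bi(\An x+\Bn r)-\epsilon_1(\uf-\ufl)\bigr)\,\mathrm d\tau, \label{uf}\\
\dot u_{\mathrm{fl}}&=-\epsilon_2(\ufl-\uf)-\mu_2\ufl, \label{ufl}\\
\dot{\hat d}&=\beta_3^{-1}\bigl(\beta_1B\T Pe-\alpha\beta_2\uf\bigr)-\mu_1\hat d. \label{dhat}
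\end{align}
The gains $\alpha,\beta_1,\beta_2,\beta_3,\epsilon_1,\epsilon_2$ are positive, the leakage parameters $\mu_1,\mu_2$ are nonnegative, and all initial values are arbitrary.\footnote{The integral law in \cite{yyh} has $u_{\mathrm f0}=0$, while the theorems there allow any initial value of $\uf$. The constant in \eqref{uf} covers both cases.}

Finally, define $\td\triangleq\hat d-d$, $\kappa\triangleq\alpha\beta_2\epsilon_1$, $\beta_4\triangleq\kappa/\epsilon_2$, and $M_1\triangleq\diag(\beta_1P,\beta_2I)$. With
\[
z\triangleq[e\T,\uf\T,\ufl\T,\td\T]\T,\qquad H\triangleq\diag(M_1,\beta_4I,\beta_3I)\succ0,
\]
the quadratic function of \cite[(16)]{yyh} is $\V\triangleq z\T Hz$.

\section{A Closed-Loop Matrix Approach to Symbiotic Control}

Both theorems rest on the following form of the loop, in which the disturbance enters through one vector.

\medskip
\noindent\textbf{Lemma 1.} Let $f\triangleq\mu_1d+\dot d$ and $E\triangleq[0,0,0,I]\T$, so that $E\T z=\td$. Then \eqref{plant} and \eqref{u}--\eqref{dhat} give
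\begin{equation}
H\dot z=Nz-\beta_3Ef,\qquad
N\triangleq\begin{bmatrix}
\beta_1P\An&\beta_1PB&0&-\beta_1PB\\
0&-(\alpha\beta_2+\kappa)I&\kappa I&\alpha\beta_2I\\
0&\kappa I&-(\kappa+\beta_4\mu_2)I&0\\
\beta_1B\T P&-\alpha\beta_2I&0&-\beta_3\mu_1I
\end{bmatrix}. \label{loop}
\end{equation}

\noindent\textit{Proof.} By \eqref{plant} and \eqref{u}, $\dot x=\An x+\Bn r+B(\uf-\td)$. Subtracting the reference model, and differentiating \eqref{uf} with $\Bi B=I$, we get
\begin{equation}
\dot e=\An e+B(\uf-\td),\qquad
\dot u_{\mathrm f}=-\alpha(\uf-\td)-\alpha\epsilon_1(\uf-\ufl). \label{errors}
\end{equation}
Multiplied by $\beta_1P$ and $\beta_2$, these are the first two rows of \eqref{loop}. The third row is $\beta_4$ times \eqref{ufl}, and the fourth is $\beta_3$ times \eqref{dhat} with $\hat d=\td+d$. \hfill$\blacksquare$

\medskip
The constants of \cite{yyh} are built from
\[
M_2\triangleq\begin{bmatrix}2\kappa&-2\kappa\\-2\kappa&2\kappa+2\beta_4\mu_2\end{bmatrix},\qquad
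M_3\triangleq\begin{bmatrix}\beta_1R&-\beta_1PB\\-\beta_1B\T P&(2\alpha\beta_2+\lmin(M_2))I\end{bmatrix},
\]
and two free numbers $d_1,d_2>0$. Writing $\eta\triangleq\mu_1d_1+d_2$, they are
\[
l_1\triangleq\frac{\lmin(M_3)}{\lmax(M_1)},\quad
l_2\triangleq2\mu_1-\eta,\quad
l_3\triangleq\frac{\lmin(M_2)}{\beta_4},\quad
b^\star\triangleq\min\{l_1,l_2,l_3\},\quad
l^\star\triangleq\beta_3\Bigl(\frac{\mu_1\bar d^{\,2}}{d_1}+\frac{\bar{\dot d}^{\,2}}{d_2}\Bigr).
\]
If $\mu_2>0$, then $M_2$ has positive trace and determinant $4\kappa\beta_4\mu_2>0$, so $l_3>0$. The hypotheses of the next statement, which is \cite[Theorem 1]{yyh}, therefore make $b^\star$ positive.

\medskip
\noindent\textbf{Theorem 1.} Let $\mu_1,\mu_2>0$, $l_2>0$, and $M_3\succ0$. Then, from any initial condition, $z$ is bounded and
\begin{equation}
\V(t)\le\V(0)\exp(-b^\star t)+\frac{l^\star}{b^\star},\qquad t\ge0. \label{bound}
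\end{equation}

\noindent\textit{Proof.} Let $D\triangleq-(N+N\T)$. Off the diagonal, the last block row and column of $N$ cancel in this sum. Using \eqref{lyap} in the first block, and then $M_2\succeq\lmin(M_2)I$ in the four central blocks, we have
\begin{equation}
\begin{split}
D&=\begin{bmatrix}
\beta_1R&-\beta_1PB&0&0\\
-\beta_1B\T P&(2\alpha\beta_2+2\kappa)I&-2\kappa I&0\\
0&-2\kappa I&(2\kappa+2\beta_4\mu_2)I&0\\
0&0&0&2\beta_3\mu_1I
\end{bmatrix}\\
&\succeq\diag\bigl(M_3,\ \lmin(M_2)I,\ 2\beta_3\mu_1I\bigr)\ \succeq\ b^\star H+\eta\beta_3EE\T.
\end{split}\label{step1}
\end{equation}
The last step holds block by block, since $M_3\succeq l_1M_1$, $\lmin(M_2)=l_3\beta_4$, and $2\mu_1=l_2+\eta$. By \eqref{loop}, $\dot\V=-z\T Dz-2\beta_3\td\T f$, and so
\begin{equation}
\dot\V+b^\star\V\le-\beta_3\bigl(\eta\|\td\|^2+2\td\T f\bigr)
=\frac{\beta_3}{\eta}\bigl(\|f\|^2-\|f+\eta\td\|^2\bigr)\le\frac{\beta_3}{\eta}\|f\|^2. \label{step2}
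\end{equation}
The right side is at most $l^\star$, because the Cauchy--Schwarz inequality gives
\begin{equation}
\|f\|^2\le\bigl(\mu_1\bar d+\bar{\dot d}\bigr)^2
\le(\mu_1d_1+d_2)\Bigl(\frac{\mu_1\bar d^{\,2}}{d_1}+\frac{\bar{\dot d}^{\,2}}{d_2}\Bigr)=\frac{\eta\,l^\star}{\beta_3}. \label{step3}
\end{equation}
Multiplying $\dot\V+b^\star\V\le l^\star$ by $\exp(b^\star t)$ and integrating yields \eqref{bound}. Since $H\succ0$, $z$ is bounded. \hfill$\blacksquare$

\medskip
\noindent\textbf{Remark 1.} The quantities $M_2$, $M_3$, $d_1$, and $d_2$ serve only to match the constants of \cite{yyh}. Take any $b\in(0,2\mu_1)$ with $D\succeq bH$. The last diagonal block of $D$ is decoupled from the others, so $D\succeq bH+(2\mu_1-b)\beta_3EE\T$. Step \eqref{step2}, with $b$ and $2\mu_1-b$ in place of $b^\star$ and $\eta$, then integrates to
\begin{equation}
\V(t)\le\V(0)\exp(-bt)+\frac{\beta_3\bigl(\mu_1\bar d+\bar{\dot d}\bigr)^2}{b\,(2\mu_1-b)}. \label{sharp}
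\end{equation}
Under the hypotheses of Theorem 1, one may take $b=b^\star$. The constant in \eqref{sharp} is then at most $l^\star/b^\star$, by \eqref{step3} and $2\mu_1-b^\star\ge\eta$.

\medskip
\noindent\textbf{Remark 2.} The matrix inequality cannot be avoided. Let $d\equiv0$, and suppose that $\V(t)\le\V(0)\exp(-bt)+c$ for all $t\ge0$ and all $z(0)$, with $c$ independent of $z(0)$. Scaling $z(0)$ by a factor that tends to infinity removes $c$, and differentiating at $t=0$ gives $D\succeq bH$. Any proof of \eqref{bound} thus establishes $D\succeq b^\star H$, and \eqref{step1} checks this directly.

\medskip
A bound of the form \eqref{bound} therefore restricts the gains. Stability itself does not, as the next result shows.

\medskip
\noindent\textbf{Theorem 2.} For all positive $\alpha,\beta_1,\beta_2,\beta_3,\epsilon_1,\epsilon_2$ and all $\mu_1,\mu_2\ge0$, the matrix $F\triangleq H^{-1}N$ is Hurwitz. Consequently, there are $c,\gamma>0$, depending only on $F$, such that
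\begin{equation}
\|z(t)\|\le c\exp(-\gamma t)\|z(0)\|+\frac{c}{\gamma}\bigl(\mu_1\bar d+\bar{\dot d}\bigr),\qquad t\ge0. \label{iss}
\end{equation}
If $d$ is constant and $\mu_1=0$, then $e$, $\uf$, $\ufl$, and $\td$ all tend to zero exponentially.

\medskip
\noindent\textit{Proof.} Let $Nz=sHz$, where $z$ is now a complex vector with blocks $e,\uf,\ufl,\td$, and $s=\sigma+\mathrm j\omega$ with $\sigma\ge0$. We show that $z=0$. After conjugating if necessary, $s$ lies in the closed first quadrant. Put
\[
y\triangleq\uf-\td,\qquad
\phi\triangleq\frac{\epsilon_2}{s+\epsilon_2+\mu_2},\qquad
\zeta\triangleq s+\alpha\epsilon_1(1-\phi),\qquad
\chi\triangleq\beta_3(s+\mu_1)+\alpha\beta_2\neq0.
\]
Rows one, three, two, and four of $Nz=sHz$ become
\begin{equation}
By=(sI-\An)e,\qquad \ufl=\phi\uf,\qquad \alpha y=-\zeta\uf,\qquad
\beta_1B\T Pe+\beta_3(s+\mu_1)y=\chi\uf. \label{rows}
\end{equation}
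Multiply the last equation by $y^*$ and take real parts. Use the first equation and \eqref{lyap} on the left, and the third equation on the right. This gives
\begin{equation}
\beta_1\bigl(\sigma\,e^*Pe+\tfrac12\,e^*R\,e\bigr)+\beta_3(\sigma+\mu_1)\|y\|^2
+\alpha^{-1}\operatorname{Re}(\bar\zeta\chi)\,\|\uf\|^2=0. \label{sum}
\end{equation}
Since $|\phi|\le1$ and $\operatorname{Im}\phi\le0$, the number $\zeta$ lies in the closed first quadrant. So does $\chi$, whence $\operatorname{Re}(\bar\zeta\chi)\ge0$. Every term of \eqref{sum} is thus nonnegative, and $R\succ0$ forces $e=0$. Now \eqref{rows} gives $y=0$ because $B$ has full column rank, then $\uf=0$ because $\chi\ne0$, and finally $\ufl=\td=0$.

Hence $F$ is Hurwitz, and $\|\exp(Ft)\|\le c\exp(-\gamma t)$ for some $c,\gamma>0$. Variation of constants in $\dot z=Fz-Ef$ gives \eqref{iss}. If $d$ is constant and $\mu_1=0$, then $f=0$, which proves the last claim. \hfill$\blacksquare$

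\medskip
\noindent\textbf{Remark 3.} Theorem 2 contains \cite[Theorem 2]{yyh}, which concludes that $(e,\uf)\to(0,0)$ when $d$ is constant, $\mu_1=\mu_2=0$, and
\[
M_4\triangleq\begin{bmatrix}\beta_1R&-\beta_1PB\\-\beta_1B\T P&2\alpha\beta_2I\end{bmatrix}\succ0.
\]
It also gives a second proof of the boundedness claim in Theorem 1, without the hypotheses of that theorem. It does not give \eqref{bound}, since $c$ and $\gamma$ are not explicit.

\section{Illustrative Numerical Examples}

The first example separates the two theorems. Let $n=m=1$, $\An=-1$, $B=1$, and $R=2$, so that $P=1$. Set every gain except $\beta_1$, and both leakage parameters, equal to $1$.

\begin{itemize}
\item For $\beta_1=1$, we have $H=I$ and $b^\star\le l_3=3-\sqrt5<0.77$. The leading principal minors of $D-H$ are $1,2,2,2$. Thus \eqref{sharp} holds with the larger rate $b=1$ and reads $\V(t)\le\V(0)\exp(-t)+(\bar d+\bar{\dot d})^2$.
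\item For $\beta_1=10$, the vector $z=[1,2,1,0]\T$ gives $z\T Dz=-8$. By Remark 2, no bound of the form \eqref{bound} holds for all initial conditions.
\end{itemize}
The loop is stable in both cases. Indeed,
\[
\det(sI-F)=s^4+6s^3+(13+\beta_1)s^2+(13+3\beta_1)s+5+\beta_1.
\]
For every $\beta_1>0$, the coefficients are positive, and so are the second and third Hurwitz determinants, $65+3\beta_1$ and $665+198\beta_1+9\beta_1^2$. This agrees with Theorem 2.

The second example is the double integrator of \cite[Section IV]{yyh}, with $K_1=[0.16,\,0.57]$, $R=I$, $\beta_1=0.1$, $\beta_2=3$, $\beta_3=1$, zero leakage, and a constant disturbance. Equation \eqref{lyap} gives $PB\approx[3.125,\,6.360]\T$. By a Schur complement, $M_4\succ0$ exactly when $\alpha>\beta_1\|PB\|^2/(2\beta_2)\approx0.837$. Theorem 2 removes this threshold and gives exponential convergence for all $\alpha,\epsilon_1,\epsilon_2>0$.

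\section{Conclusion}

For linear plants with a matched disturbance of bounded size and rate, the filtered symbiotic loop can be analyzed through one block matrix. Its symmetric part and one completed square recover the explicit bound of \cite{yyh} under the original hypotheses. An eigenvector computation shows that boundedness, with constants that are not explicit, holds for all positive gains and nonnegative leakage parameters. That computation relies on a linear time-invariant loop, and we leave open whether the gain condition can also be dropped when the filter is used with state-dependent uncertainties.

\begin{thebibliography}{9}

\bibitem{ysy} T.~Yucelen, S.~B. Sarsilmaz, and E.~Yildirim, ``Symbiotic control of uncertain dynamical systems: Harnessing synergy between fixed-gain control and adaptive learning architectures,'' arXiv:2403.19139, 2024.

\bibitem{yj} T.~Yucelen and E.~Johnson, ``A new command governor architecture for transient response shaping,'' \emph{International Journal of Adaptive Control and Signal Processing}, vol.~27, no.~12, pp.~1065--1085, 2013.

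\bibitem{gy} B.~Gruenwald and T.~Yucelen, ``On transient performance improvement of adaptive control architectures,'' \emph{International Journal of Control}, vol.~88, no.~11, pp.~2305--2315, 2015.

\bibitem{gym} B.~Gruenwald, T.~Yucelen, and J.~Muse, ``Direct uncertainty minimization framework for system performance improvement in model reference adaptive control,'' \emph{Machines}, vol.~5, no.~1, 2017.

\bibitem{yyh} E.~Yildirim, T.~Yucelen, and J.~T. Hrynuk, ``Regulating stability margins in symbiotic control: A low-pass filter approach,'' arXiv:2411.09881, 2024.

\bibitem{mmw} C.~Mehl, V.~Mehrmann, and M.~Wojtylak, ``Linear algebra properties of dissipative Hamiltonian descriptor systems,'' arXiv:1801.02214, 2018.

\bibitem{ik} P.~A. Ioannou and P.~V. Kokotovi\'c, ``Instability analysis and improvement of robustness of adaptive control,'' \emph{Automatica}, vol.~20, no.~5, pp.~583--594, 1984.

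\bibitem{is} P.~A. Ioannou and J.~Sun, \emph{Robust Adaptive Control}. Prentice Hall, 1996.

\bibitem{av} B.~D.~O. Anderson and S.~Vongpanitlerd, \emph{Network Analysis and Synthesis: A Modern Systems Theory Approach}. Prentice Hall, 1973.

\end{thebibliography}

\end{document}
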